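# How many timescales fit into one reaction coordinate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic equations learned from trajectory data are often written in a single reaction coordinate. In favorable examples, such an equation reproduces many slow timescales at once. We ask how well the best coordinate performs when nothing is assumed about the energy landscape. We prove that every reversible diffusion with discrete spectrum has a scalar coordinate whose effective dynamics overestimates the $k$-th relaxation rate by a factor of at most $Ck^2$. The constant does not depend on dimension, temperature or potential, and the order $k^2$ is optimal. We also show that different timescales compete for the coordinate. If the $j$-th effective rate is compared with the $2j$-th true rate, then nondecreasing error factors $D_j$ can be guaranteed simultaneously exactly when $\sum_j j/D_j$ is bounded, up to absolute constants. A random combination of eigenfunctions attains this bound, and a family of planar potentials shows that no coordinate does better.

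## I. INTRODUCTION

A molecular simulation follows thousands of degrees of freedom, but its outcome is often summarized by a drift and a diffusion profile along one variable. The conditioning approach [1, 2] gives this summary a precise meaning by assigning an effective stochastic differential equation to each reaction coordinate. Boninsegna, Nüske and Clementi [3] showed how to learn that equation by sparse regression on the increments of a trajectory. In their lemon slice example, a single angle reproduces the slow timescales of a potential with seven wells.

The wells in that example lie along a curve, and existing guarantees rely on structure of this kind. Effective rates are never smaller than the true ones, and the leading rates are exact if the leading eigenfunctions are functions of the coordinate [2]. Their errors can be bounded by the errors of approximating these eigenfunctions [2, 4]. Good coordinates exist when the transition densities lie near a low-dimensional manifold [5], and variational principles are available to optimize a coordinate [6, 7]. To our knowledge, it has not been asked how good the optimum is for an arbitrary system.

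The closest unconditional results come from spectral graph theory. Higher-order Cheeger inequalities produce $k$ disjoint slow functions or sets from $k$ small eigenvalues [8], and the version for sets is now known with its optimal logarithmic loss [9]. These objects need not be functions of one variable, and the unavoidable logarithm is absent from our bound. We nevertheless use several ideas from Refs. [8–10], which are credited where they enter.

Here we determine the worst-case cost of a scalar coordinate up to absolute constants. Section II defines the effective rates and states the results. Section III constructs the coordinates, and Section IV analyzes the potentials that show optimality. Limitations are discussed in Section V, and the longer proofs are collected in the appendices.

## II. THEORY

### A. Relaxation rates of projected dynamics

*a. Reversible diffusions.* Consider

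$$dX_t=b(X_t)\,dt+\sqrt{2\beta^{-1}}\,a(X_t)^{1/2}\,dW_t$$

on $\mathbb R^d$ or a flat torus, with smooth coefficients and positive definite $a$. We assume reversibility with respect to a probability measure $\mu$ with smooth positive density. Norms of functions are taken in $L^2_\mu$, and we write

$$\Gamma(f)=\beta^{-1}\nabla f\cdot a\nabla f,\qquad \mathcal E(f)=\int\Gamma(f)\,d\mu,\qquad R(f)=\frac{\mathcal E(f)}{\|f\|^2}.$$

Let $H$ be the space of weakly differentiable $f\in L^2_\mu$ with finite energy $\mathcal E(f)$. We assume that $H$ embeds compactly in $L^2_\mu$. The form $\mathcal E$ then has eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenfunctions $\varphi_0=1,\varphi_1,\dots$. The implied timescales are $1/\lambda_j$. Below, "diffusion" always means a process of this kind.

We use the chain rule for Lipschitz functions, and the standard fact that $\nabla f=0$ almost everywhere on the preimage under $f$ of a Lebesgue null set. Two functions are *disjoint* if their product vanishes. Disjoint functions are orthogonal both in $L^2_\mu$ and in energy.

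*b. Effective rates.* Let $\xi$ be a smooth scalar coordinate with equilibrium distribution $\nu$, and let $\mathcal L$ be the generator. The effective drift and diffusion are

$$b^\xi(z)=\mathbb E_\mu[\mathcal L\xi\mid\xi=z],\qquad a^\xi(z)=\mathbb E_\mu[\nabla\xi\cdot a\nabla\xi\mid\xi=z].$$

These are the targets of the regression in Ref. [3]. The effective dynamics is reversible with respect to $\nu$, with energy $\beta^{-1}\int a^\xi (g')^2d\nu=\mathcal E(g\circ\xi)$ [2, 4]. Its rates are the min-max values

$$\omega_j(\xi)=\inf_{V}\ \max_{f\in V\setminus\{0\}}R(f),\tag{1}$$

where $V$ ranges over the $(j+1)$-dimensional spaces of functions $g\circ\xi$ with $g$ Lipschitz. In particular, $\omega_j(\xi)\ge\lambda_j$.

We use Eq. (1) as the definition for every $\xi\in H$, with $\inf\emptyset=\infty$. This generality is only a convenience. Our upper bounds use finitely many piecewise linear $g$, for which $\xi\mapsto g\circ\xi$ is continuous on $H$. Since smooth Morse functions are dense in $H$, each coordinate below can be replaced by one, with an arbitrarily small increase of the constant.

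### B. The cost of a scalar coordinate

The constants $C,c>0$ in the following statements are absolute.

**Theorem 1.** *Let $k\ge1$.*

*(a) Every diffusion has a scalar coordinate $\xi$ with*
$$\lambda_k\le\omega_k(\xi)\le Ck^2\lambda_k.$$

*(b) There is a smooth potential on $\mathbb R^2$ whose overdamped Langevin dynamics satisfies $\omega_k(\xi)\ge ck^2\lambda_{2k}\ge ck^2\lambda_k$ for every scalar coordinate $\xi$.*

Thus, if $\lambda_{k+1}/\lambda_k$ is much larger than $k^2$, one coordinate keeps all $k$ slow rates well separated from the fast ones, however the metastable states are connected.

The coordinate in Theorem 1 is tuned to one index. To control many rates at once, we assign a tolerance $D_j$ to each. The admissible tolerances obey a budget resembling Kraft's inequality for code lengths.

**Theorem 2.** *Let $0<D_1\le\dots\le D_k$, and put $S=\sum_{j=1}^k j/D_j$.*

*(a) Every diffusion has a coordinate $\xi\in\operatorname{span}(\varphi_1,\dots,\varphi_{2k})$ with*
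$$\omega_j(\xi)\le C\,S\,D_j\,\lambda_{2j}\qquad\text{for all }1\le j\le k.$$

*(b) There is a smooth potential on $\mathbb R^2$ such that every scalar coordinate $\xi$ satisfies*
$$\omega_j(\xi)\ge c\,S\,D_j\,\lambda_{2j}\qquad\text{for some }1\le j\le k.$$

For example, error factors proportional to $j^2\log^2(j+1)$ can be guaranteed uniformly in $k$, while factors proportional to $j^2\log(j+1)$ cannot. The doubling of the index can be removed at the price of a larger power.

**Theorem 3.** *For every $k$, every diffusion has a coordinate $\xi\in\operatorname{span}(\varphi_1,\dots,\varphi_k)$ with $\lambda_j\le\omega_j(\xi)\le Cj^8\lambda_j$ for all $1\le j\le k$.*

## III. METHODS

### A. From rounding errors to rates

A coordinate of small energy has many slow modes if it cannot be rounded accurately to a few values. Define

$$Q_j(\xi)=\inf_{1\le|Z|\le j}\|\operatorname{dist}(\xi,Z)\|^2,\qquad Q_j^0(\xi)=\inf_{|Z|\le j}\|\operatorname{dist}(\xi,Z\cup\{0\})\|^2,$$

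where $Z\subset\mathbb R$. The *tent* over an interval $(u,v)$, one end of which may be infinite, is $T_{u,v}(z)=\min(z-u,v-z)_+$. We say that $\xi$ *carries $r$ tents at rate $\Lambda$* if there are $r$ disjoint intervals for which $T_{u,v}\circ\xi\ne0$ and $R(T_{u,v}\circ\xi)\le\Lambda$. This implies $\omega_{r-1}(\xi)\le\Lambda$. We call the tents *positive* if the intervals lie in $(0,\infty)$.

The next lemma adapts the step function approximation of Ref. [10, Lemma 3.1].

**Lemma 1.** *If $\Lambda Q_j(\xi)>\mathcal E(\xi)$, then $\xi$ carries $j+1$ tents at rate $\Lambda$. Hence, whenever $Q_j(\xi)>0$,*
$$\omega_j(\xi)\le\mathcal E(\xi)/Q_j(\xi).\tag{2}$$
*If $\xi\ge0$ and $\Lambda Q^0_j(\xi)>\mathcal E(\xi)$, then $\xi$ carries $j+1$ positive tents at rate $\Lambda$.*

*Proof.* Put
$$\Phi(u,v)=\Lambda\|T_{u,v}\circ\xi\|^2-\int_{\{u<\xi<v\}}\Gamma(\xi)\,d\mu.$$
The integral is the energy of $T_{u,v}\circ\xi$. The function $\Phi$ is continuous in $v$ and tends to zero as $v\downarrow u$. Fix $\tau>0$ with $(j+1)\tau<\Lambda Q_j(\xi)-\mathcal E(\xi)$.

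Starting from $z_0=-\infty$, choose finite $z_{i+1}>z_i$ with $\Phi(z_i,z_{i+1})=\tau$ for as long as possible. The point $z_1$ exists because $\Phi(-\infty,v)\to\infty$ as $v\to\infty$. If the process stops at $z_i$ with $i\le j$, then $\Phi(z_i,\infty)\le\tau$. Adding over the intervals gives
$$\Lambda\|\operatorname{dist}(\xi,\{z_1,\dots,z_i\})\|^2-\mathcal E(\xi)\le(j+1)\tau,$$
a contradiction. We therefore obtain $j+1$ intervals with $\Phi>0$. For the last statement, use $Q_j^0$ and start from $z_0=0$. ∎

### B. Random coordinates

A Gaussian combination of orthonormal functions is hard to round, regardless of what is added to it. We prove the following in Appendix A.

**Lemma 2.** *Let $F=(\varphi_0,\dots,\varphi_{n-1})$, let $G$ be a standard Gaussian vector in $\mathbb R^n$, and let $f=G\cdot F+h$ for a fixed $h\in L^2_\mu$. Let $j\ge1$.*

*(a) If $n=2j+1$, then $\mathbb P\big(Q_j(f)<10^{-12}/(2j)\big)\le6^{-j}$.*

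*(b) If $n=j+1$, then $\mathbb P\big(Q_j(f)<\varepsilon^2/2\big)\le4\varepsilon n^2$ for every $\varepsilon>0$.*

Consider a finite sum $\xi=\sum_{i\ge1}s_iG_i\varphi_i$, with independent standard Gaussians $G_i$ and $s_1\ge s_2\ge\dots>0$. Adding a constant does not change $Q_j$. Moreover, $\xi+s_{n-1}G_0$ has the law of $s_{n-1}(G\cdot F+h)$, where $h$ is independent of $G$. Lemma 2, applied conditionally on $h$, thus holds with $Q_j(\xi)/s_{n-1}^2$ in place of $Q_j(f)$.

*Proof of Theorem 2(a).* Choose
$$s_i^2=\frac1{\lambda_i}\sum_{i/4\le l\le k}\frac1{D_l},\qquad 1\le i\le2k.$$
These numbers are nonincreasing, $\mathbb E\,\mathcal E(\xi)\le4S$, and $s_{2j}^2\ge j/(2D_j\lambda_{2j})$. With probability at least $1-\frac12-\sum_{j\ge1}6^{-j}=\frac3{10}$, we have
$$\mathcal E(\xi)\le8S,\qquad Q_j(\xi)\ge\frac{10^{-12}}{4D_j\lambda_{2j}}\quad(1\le j\le k).$$
Now apply Eq. (2). ∎

*Proof of Theorem 3.* Choose $s_i^2=i^{-3/2}/\lambda_i$ for $i\le k$. Then $\mathcal E(\xi)\le6$ with probability at least $1/2$. Apply Lemma 2(b) with $\varepsilon=10^{-3}j^{-13/4}$. The failure probabilities add up to at most $0.016\sum_j j^{-5/4}<0.1$. Outside these events, $Q_j(\xi)\ge10^{-6}/(2j^8\lambda_j)$ for all $j\le k$, and Eq. (2) applies. ∎

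### C. Coordinates adapted to wells

Theorem 1(a) needs more than a random choice. If there are exactly $k+1$ wells, placing even two of them too close together loses a slow rate. We therefore split the slow modes into individual wells and a remainder that is hard to round. The next two lemmas are proved in Appendix B.

**Lemma 3.** *There are absolute constants $M,c_0>0$ with the following property. Suppose that $R\le\lambda$ on an $n$-dimensional subspace of $H$, where $\lambda>0$. Then there are $0\le s\le n$ and pairwise disjoint nonnegative functions $\psi_1,\dots,\psi_s,\zeta\in H$, with $\psi_i\neq0$, such that*
$$\sum_{i=1}^sR(\psi_i)\le2Mn\lambda$$
*and $\zeta$ carries $n-s$ positive tents at rate $n^2\lambda/c_0$.*

**Lemma 4.** *Let $\psi_1,\dots,\psi_s\in H$ be nonzero, nonnegative and pairwise disjoint. There is a nonnegative $\xi_+\in H$, vanishing wherever all $\psi_i$ vanish, that carries $s$ positive tents at rate $512\,s\sum_iR(\psi_i)$.*

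*Proof of Theorem 1(a).* Apply Lemma 3 to $\operatorname{span}(\varphi_0,\dots,\varphi_k)$, with $n=k+1$ and $\lambda=\lambda_k$, and then apply Lemma 4. Set $\xi=\xi_+-\zeta$. Since $\xi_+$ and $\zeta$ are disjoint, $\xi$ carries $s$ tents on the positive half-line and $n-s$ on the negative half-line. All have rate at most $\max(1024M,1/c_0)\,n^2\lambda_k$. ∎

## IV. DIFFUSION IN A COMB POTENTIAL

Our extremal systems consist of a central basin joined to many wells by separate passages. A scalar coordinate must arrange the wells on a line. The passage to a distant well then runs through the positions of nearer wells and speeds up their effective relaxation.

The next lemma, proved in Appendix C, realizes such a network by a smooth potential. Multiplying $\mathcal E$ or $\|\cdot\|^2$ by a constant does not affect the ratios $\omega_j/\lambda_i$.

**Lemma 5.** *Given masses $m_v>0$ and conductances $\gamma_v>0$ for $v=1,\dots,N$, and given $\delta>0$, there is a smooth potential on $\mathbb R^2$, quadratic outside a compact set, for which the following hold after such a rescaling.*

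*(i) There are disjoint functions $h_v$ with $R(h_v)\le2\gamma_v/m_v$.*

*(ii) For every $\xi\in H$ there are numbers $z_0,\dots,z_N$ such that, for every Lipschitz $g$ with $g(z_0)=0$, the function $f=g\circ\xi$ satisfies*
$$\sum_v\gamma_v\,g(z_v)^2\le4\mathcal E(f),\qquad \|f\|^2\le4\sum_vm_v\,g(z_v)^2+\delta\,\mathcal E(f).\tag{3}$$

**Proposition 6.** *Let $J$ be a finite set of positive integers whose consecutive ratios are at least 16, and let $p_j>0$ with $\sum_{j\in J}p_j=1$. There is a potential as in Lemma 5 such that every $\xi\in H$ satisfies*
$$\omega_j(\xi)\ge10^{-5}\,\frac{j^2}{p_j}\,\lambda_{2j}\qquad\text{for some }j\in J.$$

*Proof.* Choose $t_j>0$ successively so that $t_{j'}\ge\Lambda_j:=j^2t_j/p_j$ whenever $j'>j$. For each $j\in J$, take a block of $3j$ wells with $\gamma_v=p_j/j$ and $m_v=\gamma_v/t_j$. Apply Lemma 5 with $\delta=\min_j1/\Lambda_j$. Property (i) gives
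$$\lambda_{2j}\le\lambda_{3j-1}\le2t_j.\tag{4}$$

Fix $\xi$. The image of $\Gamma(\xi)\mu$ under $\xi$ has a density $e$, so $\mathcal E(g\circ\xi)=\int(g')^2e\,dz$. Call $\int_I dz/e$ the *resistance* of an interval $I$, and let $\rho_v$ be the resistance between $z_0$ and $z_v$.

We first show that few wells can be far from $z_0$. Let $I$ be a bounded interval with $z_0$ as an endpoint, and take $g'=\min(1/e,L)\mathbf 1_I$. With $A=\int g'\,dz$, we have $\mathcal E(g\circ\xi)\le A$. Also, $|g(z_v)|=A$ for all wells at or beyond the other endpoint of $I$. By Eq. (3), these wells have total conductance at most $4/A$. Let $L\to\infty$ and treat both sides of $z_0$. This shows that every $\rho_v$ is finite and that
$$\sum_{v:\ \rho_v\ge r}\gamma_v\le\frac8r\qquad(r>0).\tag{5}$$

Put $q_j=\lceil j/8\rceil$, and let $r_j$ be the $q_j$-th largest $\rho_v$ in block $j$. Choose $j$ for which $r=r_j$ is smallest, and write $q=q_j$. Each block $j'$ contributes at least $p_{j'}/8$ to the left side of Eq. (5). Hence $r\le64$.

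We now require $g$ to vanish at the following points:

- $z_0$ and the positions of all wells in earlier blocks, of which there are at most $\lfloor j/5\rfloor$;
- the positions of the $q-1$ wells of block $j$ with the largest $\rho_v$;
- the points at resistance $ir/q$ on either side of $z_0$, for $1\le i<q$, if they lie in the convex hull of $z_0,\dots,z_N$;
- the positions of wells number $24,48,\dots,24(q-1)$ of block $j$, counted from left to right.

There are at most $1+\lfloor j/5\rfloor+4(q-1)\le j$ conditions. Each interval complementary to these points contains at most 24 wells of block $j$. Each such well is within resistance $r/q$ of an endpoint of its interval. The Cauchy–Schwarz inequality on each interval gives, for $f=g\circ\xi$,
$$\sum_{v\in\text{block }j}m_v\,g(z_v)^2\le\frac{p_j}{jt_j}\cdot\frac{24r}{q}\,\mathcal E(f)\le\frac{12288}{\Lambda_j}\,\mathcal E(f).$$

Earlier blocks contribute nothing. Later blocks have $m_v\le\gamma_v/\Lambda_j$, so they contribute at most $4\mathcal E(f)/\Lambda_j$. Equation (3) now yields $\|f\|^2\le5\cdot10^4\,\mathcal E(f)/\Lambda_j$.

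Every space $V$ in Eq. (1) contains a nonzero function satisfying our conditions. Thus $\omega_j(\xi)\ge\Lambda_j/(5\cdot10^4)$, and Eq. (4) completes the proof. ∎

Taking $J=\{k\}$ proves Theorem 1(b). For Theorem 2(b), let $J$ consist of the powers $1,16,16^2,\dots$ not exceeding $k$. Put $S'=\sum_{j\in J}j^2/D_j$ and $p_j=j^2/(S'D_j)$. Monotonicity of $D_j$ gives $S\le128S'$, so Proposition 6 is the required bound. ∎

## V. DISCUSSION

The accuracy observed for the lemon slice in Ref. [3] depends on its geometry. For a general system, one coordinate can still retain $k$ slow processes, but it may have to speed them up by a factor of order $k^2$. This loss already occurs in the plane, and higher dimension or lower temperature does not increase its order.

The lower bounds concern the exact effective coefficients. They therefore persist with unlimited data and a dictionary that represents these coefficients perfectly. They also hold for smooth angle-valued coordinates of finite energy on the plane, because a function of such an angle is a function of its real-valued lift. They do not apply to models with memory, or to models fitted at a long lag time.

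Our constants have not been optimized and are too large for numerical use. The constructions also assume knowledge of the generator and its leading eigenfunctions. Finally, we have not determined the optimal tolerances when all rates are controlled simultaneously *and* compared at the same index. They lie between those of Theorems 2(b) and 3. It remains open whether Theorem 2(a) holds with $\lambda_j$ in place of $\lambda_{2j}$.

## Appendix A: Proof of Lemma 2

For a vector $F$ of $n$ orthonormal functions, let $\sigma=|F|^2\mu$. This measure has total mass $n$ and is the usual weight in spectral embeddings [8]. For any $f$ and $Z$,
$$\sigma\{\operatorname{dist}(f,Z)>\varepsilon|F|\}\le\varepsilon^{-2}\|\operatorname{dist}(f,Z)\|^2.\tag{A1}$$
We also use that a Gaussian variable of standard deviation $s$ lies within $t$ of a given point with probability at most $t/s$.

As in volume sampling [11], we weight a tuple $(x_1,\dots,x_m)$ by the Gram determinant $\Delta=\det\big(F(x_p)\cdot F(x_{p'})\big)$. Order the tuple by nondecreasing $|F|$, breaking ties by index. Let $\ell_p\le1$ be the distance from $F(x_p)/|F(x_p)|$ to the span of the preceding vectors. Then
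$$\Delta=\prod_p\ell_p^2|F(x_p)|^2.$$

Call $x_p$ a *repeat* if $|f(x_p)-f(x_{p'})|\le2\varepsilon|F(x_p)|$ for some $p'<p$. Given the preceding values, $f(x_p)$ is Gaussian with standard deviation $\ell_p|F(x_p)|$. If $\Delta>0$, the conditional probability of a repeat is therefore at most $2\varepsilon(p-1)/\ell_p$.

*Part (a).* Put $\varepsilon=10^{-6}/j$, $r=\lceil j/2\rceil$ and $m=j+r$. Define
$$Y=\frac1{m!}\int\Delta\;\mathbf 1\{\text{at least }r\text{ repeats}\}\,d\mu^{\otimes m}.$$
Sum over the possible positions of $r$ repeats. The factors $1/\ell_p$ are absorbed by $\Delta$. Since $n\le3j$ and $m\le2j$,
$$\mathbb EY\le\frac{n^m}{m!}\,2^m(2\varepsilon m)^r\le e^{3j}4^j(4\cdot10^{-6})^{j/2}\le6^{-j}.$$

It suffices to show that $Q_j(f)<\varepsilon^2j/2$ implies $Y\ge1$. By Eq. (A1), there is then a set $Z$ of at most $j$ points such that $A=\{\operatorname{dist}(f,Z)\le\varepsilon|F|\}$ has $\sigma(A)>n-j/2\ge m$. Every tuple in $A^m$ has at least $m-j=r$ repeats.

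The matrix $B=\int_AFF^Td\mu$ has eigenvalues in $[0,1]$ and trace at least $m$. By the Cauchy–Binet formula and its integral version, $\frac1{m!}\int_{A^m}\Delta\,d\mu^{\otimes m}$ is the $m$-th elementary symmetric polynomial of these eigenvalues.

This polynomial is at least one. Indeed, first decrease the eigenvalues until their sum is $m$. Moving two of them apart at fixed sum cannot increase the polynomial, and finitely many such moves leave $m$ ones and $n-m$ zeros. Thus $Y\ge1$.

*Part (b).* Take $m=2$ and $Y=\iint\Delta\,\mathbf 1\{\text{repeat}\}\,d\mu\,d\mu$, so that $\mathbb EY\le2\varepsilon n^2$. If $Q_j(f)<\varepsilon^2/2$, we can choose $A$ as above with $\sigma(A)>j+\frac12$.

Split $A$ into $j$ possibly empty cells $A_i$ according to the nearest point of $Z$, and put $B_i=\int_{A_i}FF^Td\mu$. Any two points in one cell produce a repeat. Since $0\preceq B_i\preceq I$,
$$Y\ge\sum_i\big[(\operatorname{tr}B_i)^2-\operatorname{tr}B_i^2\big]\ge\sum_i\big[(\operatorname{tr}B_i)^2-\operatorname{tr}B_i\big]\ge\sum_i(\operatorname{tr}B_i-1)>\tfrac12.$$
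Markov's inequality finishes the proof. ∎

## Appendix B: Proofs of Lemmas 3 and 4

### 1. Detecting wells

**Lemma 7.** *For each $0<\eta<1$ there is $c_0>0$ such that every subspace $V\subset L^2_\mu$ of dimension $n\ge1$ has one of the following properties.*

*(I) Some $f\in V$ satisfies $Q^0_{n-1}(|f|)>c_0\|f\|^2/n^2$.*

*(II) There are between $(1-\eta)n$ and $n$ disjoint sets $A_i$ of positive measure, and functions $f_i\in V$, with $\big\||f_i|-\mathbf 1_{A_i}\big\|\le\eta\|\mathbf 1_{A_i}\|$.*

*Proof.* We count pairs that collide under a Gaussian projection, as in Ref. [9, Lemma 4.2]. Put $\delta=\eta^3/20$, $\theta=\delta^3$ and $c_0=\theta^3/4$. Let $F$ be an orthonormal basis of $V$, and let $\sigma=|F|^2\mu$. On $\{F\ne0\}$, define
$$\operatorname{sep}(x,y)=\frac{\min_\pm|F(x)\pm F(y)|}{|F(x)|+|F(y)|}.$$
For $f=G\cdot F$, say that $x$ and $y$ *collide* if
$$\big||f(x)|-|f(y)|\big|\le\frac\theta n\big(|F(x)|+|F(y)|\big).$$
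Then $\operatorname{sep}(x,y)\,\mathbb P(\text{collision})\le2\theta/n$. By Markov's inequality, some outcome satisfies
$$\|f\|^2\le3n,\qquad\iint\operatorname{sep}(x,y)\,\mathbf 1\{\text{collision}\}\,d\sigma\,d\sigma\le6\theta n.$$

Suppose that (I) fails. Then $|f|$ can be rounded to at most $n$ values with squared error at most $\theta^3/n$. Apply Eq. (A1) with $\varepsilon=\theta/n$. Outside a set of $\sigma$-mass at most $\theta n$, the space splits into at most $n$ cells $C_i$, in each of which all pairs collide. Discard the null cells.

Choose $x_i\in C_i$ so that $e_i=\int_{C_i}\operatorname{sep}(x_i,y)\,d\sigma(y)$ is at most its $\sigma$-average over $x_i$. Then $\sum_i\sigma(C_i)e_i\le6\theta n$. Discard the cells with $e_i>\delta^2$, whose total mass is at most $6\delta n$. In each remaining cell, keep
$$A_i=\{y\in C_i:\operatorname{sep}(x_i,y)\le\delta\}.$$
This loses mass at most $\delta$ per cell, so $\sum_i\sigma(A_i)\ge(1-8\delta)n$. Again discard null sets.

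Write $v_i=F(x_i)$. On $A_i$, the vector $F$ is within $3\delta|v_i|$ of $v_i$ or $-v_i$. The squared cosine of the angle between $|v_i\cdot F|$ and $\mathbf 1_{A_i}$ therefore satisfies
$$1\ge\alpha_i:=\frac{\big(\int_{A_i}|v_i\cdot F|\,d\mu\big)^2}{|v_i|^2\mu(A_i)}\ge\Big(\frac{1-3\delta}{1+3\delta}\Big)^2\sigma(A_i)\ge(1-12\delta)\,\sigma(A_i).$$
Pad the list of $\alpha_i$ with zeros to length $n$. Then $\sum_i(1-\alpha_i)\le20\delta n=\eta^3n$, so at least $(1-\eta)n$ indices have $1-\alpha_i\le\eta^2$. For these indices, suitable multiples $f_i$ of $v_i\cdot F$ give (II). ∎

### 2. Proof of Lemma 3

Fix $M=10^6$ and $\eta=1/(4M)$, and take $c_0$ from Lemma 7. For measurable $\Omega$, let $H(\Omega)$ be the closed subspace of functions vanishing outside $\Omega$. Let $\mathcal N(\Omega,t)$ be the number of eigenvalues at most $t$ of $\mathcal E$ restricted to $H(\Omega)$.

If $\mathcal N(\Omega,t)\ge2$, then $H(\Omega)$ contains two disjoint nonnegative functions with $R\le t$. To see this, take the positive and negative parts of one of the first two eigenfunctions if it changes sign. If neither does, orthogonality makes their absolute values disjoint. The idea of counting local eigenvalues only up to two comes from Ref. [9], which also treats the remaining directions recursively.

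We prove the lemma by induction on $n$, with the additional claim that if the given subspace $V$ lies in $H(\Omega)$, so do all resulting functions. The case $n=0$ is trivial. In case (I) of Lemma 7, take $s=0$ and $\zeta=|f|$, and apply Lemma 1. Assume from now on that (II) holds.

*Smoothing the wells.* Put $\kappa=10^4\lambda$. Let $u_i$ minimize
$$\mathcal E(u)+\kappa\|u-\mathbf 1_{A_i}\|^2$$
over $H(\Omega)$. By linearity of the Euler–Lagrange equation, $\sum_iu_i$ is the minimizer for $\bigcup_iA_i$. Truncation shows that $u_i\ge0$ and $\sum_iu_i\le1$. The sets $\Omega_i=\{u_i>1/2\}$ are therefore disjoint subsets of $\Omega$.

Comparison with $|f_i|$ bounds the minimum by $2\lambda\mu(A_i)$. Hence $\psi_i=(u_i-3/4)_+$ has energy at most $2\lambda\mu(A_i)$, and $\|\psi_i-\frac14\mathbf 1_{A_i}\|^2\le2\cdot10^{-4}\mu(A_i)$. It follows that
$$R(\psi_i)\le50\lambda.$$

For bounded $f\in H$, test the Euler–Lagrange equation with $u_if^2$. Young's inequality gives
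$$\tfrac12\int f^2\Gamma(u_i)\,d\mu\le2\int u_i^2\,\Gamma(f)\,d\mu+\kappa\int u_if^2\,d\mu.$$
Summing, and extending to all $f\in H$ by truncation, we obtain
$$\int f^2\sum_i\Gamma(u_i)\,d\mu\le4\mathcal E(f)+2\kappa\|f\|^2.\tag{B1}$$

*Splitting wells.* Let $I$ be the set of indices with $\mathcal N(\Omega_i,M\lambda)\le1$. For each $i\notin I$, we can replace $\psi_i$ by two disjoint nonnegative functions in $H(\Omega_i)$ with $R\le M\lambda$. If there are at least $\eta n$ such indices, this gives at least $n$ disjoint functions. Keeping $n$ of them proves the claim with $\zeta=0$. Otherwise,
$$n':=n-|I|<2\eta n.$$

*Removing the other wells.* Let $\vartheta(u)$ equal $0$ for $u\le1/2$ and $\pi/2$ for $u\ge3/4$, and be linear in between. Define
$$\chi_i=\sin\vartheta(u_i)\quad(i\in I),\qquad\chi_0=\cos\sum_{i\in I}\vartheta(u_i).$$
The squares of these functions add up to one. For $f\in V$, the product rule (the IMS localization formula [12]) and Eq. (B1) give
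$$\sum_{i\in I\cup\{0\}}\mathcal E(\chi_if)\le\mathcal E(f)+4\pi^2\int f^2\sum_{i\in I}\Gamma(u_i)\,d\mu\le M\lambda\|f\|^2.\tag{B2}$$
Here $\chi_if\in H(\Omega_i)$ for $i\in I$, and $\chi_0f\in H(\Omega_0)$, where
$$\Omega_0=\Omega\setminus\bigcup_{i\in I}\{u_i\ge3/4\}.$$

It follows that $\sum_{i\in I\cup\{0\}}\mathcal N(\Omega_i,M\lambda)\ge n$. Otherwise, some nonzero $f\in V$ would have each $\chi_if$ orthogonal to all the counted eigenfunctions, contradicting Eq. (B2). Thus $\mathcal N(\Omega_0,M\lambda)\ge n'$.

Apply the induction hypothesis in $\Omega_0$, with dimension $n'$ and bound $M\lambda$. Then add the functions $\psi_i$, $i\in I$, which vanish on $\Omega_0$. The number of wells plus the number of tents is $n$. The Rayleigh quotients of the wells add up to at most
$$50n\lambda+2Mn'\cdot M\lambda\le(50+M)n\lambda\le2Mn\lambda.$$
The tents have rate at most $(n')^2M\lambda/c_0\le n^2\lambda/c_0$. ∎

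### 3. Proof of Lemma 4

We first give each $\psi=\psi_i$ a plateau, using Maz'ya's dyadic truncation [13]. For $t\in2^{\mathbb Z}$, let $h^t=\min\{(\psi/t-1)_+,1\}$. Then
$$\sum_tt^2\mathcal E(h^t)=\mathcal E(\psi),\qquad\sum_tt^2\mu\{h^t=1\}\ge\|\psi\|^2/16.$$
Hence some truncation $h_i$ of $\psi_i$ satisfies
$$m_i:=\mu\{h_i=1\}>0,\qquad \mathcal E(h_i)\le16R(\psi_i)m_i.$$
Relabel so that $m_1\ge\dots\ge m_s$.

Divide the range $[0,1]$ of $h_i$ into $2i$ equal intervals. At least $i$ of them carry energy at most $\mathcal E(h_i)/i$. Let $g_i(0)=0$, and let $g_i$ have slope $2i$ on $i$ such intervals and slope zero elsewhere. Then $g_i(1)=i$. The energy of $g_i\circ h_i$ between two consecutive integer levels is at most $4i\,\mathcal E(h_i)$.

Set $\xi_+=\sum_ig_i\circ h_i$. For $1\le l\le s$, the tent over $(l-\frac12,l+\frac12)$, composed with $\xi_+$, has squared norm at least $m_l/4$. Only the terms with $i\ge l$ reach this interval, so its energy is at most
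$$\sum_{i\ge l}8i\,\mathcal E(h_i)\le128\,s\,m_l\sum_iR(\psi_i).$$
Dividing gives the stated rate. ∎

## Appendix C: Proof of Lemma 5

Take $\beta=1$ and $a=I$. We work with an unnormalized Boltzmann weight. Define a central basin, passages and wells by
$$W_0=(0,2N)\times(-1,0),\quad P_v=(2v-1,2v)\times(0,1),\quad W_v=(2v-1,2v)\times(1,2).$$
For $0<\varepsilon<1$, start with the weight
$$w_0(x)=\mathbf 1_{W_0}+\sum_{v=1}^N\big(m_v\mathbf 1_{W_v}+\varepsilon\gamma_v\mathbf 1_{P_v}\big)+\varepsilon^2e^{-|x|^2}.$$
Denote its norm and energy by $\|\cdot\|_0$ and $\mathcal E_0$. Integrals below are with respect to Lebesgue or length measure. The constants $K$ may depend on $N$, $m_v$ and $\gamma_v$, but not on $\varepsilon$, $\xi$ or $g$.

*Estimates for an arbitrary coordinate.* For $0\le v\le N$, let $z_v$ be a median of $\xi$ on $W_v$. Put $f=g\circ\xi$ and $y_v=g(z_v)$, so that $y_0=0$. We have
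$$f-y_v=\big[g(\max(\xi,z_v))-y_v\big]+\big[g(\min(\xi,z_v))-y_v\big].$$
The two terms are disjoint, and each vanishes on at least half of $W_v$. The Poincaré and trace inequalities on a rectangle give
$$\int_{W_v}(f-y_v)^2+\int_{\partial W_v}(f-y_v)^2\le K\mathcal E_0(f).$$
Integrating along the vertical segments of $P_v$, we deduce
$$y_v^2\le2\int_{P_v}|\nabla f|^2+K\mathcal E_0(f),\qquad\int_{P_v}f^2\le2\int_{P_v}|\nabla f|^2+K\mathcal E_0(f).$$
The Gaussian Poincaré inequality gives
$$\int f^2e^{-|x|^2}\le K\int|\nabla f|^2e^{-|x|^2}+K\int_{W_0}f^2.$$
Combining these bounds, for small $\varepsilon$,
$$\varepsilon\sum_v\gamma_vy_v^2\le4\mathcal E_0(f),\qquad\|f\|_0^2\le2\sum_vm_vy_v^2+K\mathcal E_0(f).\tag{C1}$$

*Test functions.* Let $h_v$ be a product of two Lipschitz functions. The first depends on $x_1$, equals one on $[2v-1,2v]$, and vanishes beyond distance $1/4$ from that interval. The second is $\min(x_2,1,3-x_2)_+$. The $h_v$ are disjoint, and
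$$\|h_v\|_0^2\ge m_v,\qquad\mathcal E_0(h_v)\le\varepsilon\gamma_v+K\varepsilon^2.$$

*Smoothing.* Fix a small $\varepsilon$. Replace each indicator in $w_0$ by a smooth majorant that is at most one and is supported in a thin neighborhood of its rectangle. This gives a smooth weight $w\ge w_0$. The difference $w-w_0$ is supported in a fixed ball and can be made arbitrarily small in $L^2$.

Since $w_0$ is bounded below on that ball, the Sobolev embedding $H^1\subset L^4$ lets us arrange that
$$\int f^2(w-w_0)\le\|f\|_0^2+\mathcal E_0(f)\qquad\text{for all }f\in H.$$
Since the $h_v$ are Lipschitz, we can also arrange that $\mathcal E(h_v)\le2\varepsilon\gamma_v$. As $\mathcal E\ge\mathcal E_0$, Eq. (C1) becomes
$$\varepsilon\sum_v\gamma_vy_v^2\le4\mathcal E(f),\qquad\|f\|^2\le4\sum_vm_vy_v^2+K\mathcal E(f).$$

Replacing $\mathcal E$ by $\mathcal E/\varepsilon$ gives (i) and (ii), provided $\varepsilon K\le\delta$. The potential $U=-\log w$ is smooth and quadratic outside a compact set. Its weight is comparable to a Gaussian, so the embedding of $H$ is compact. ∎

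## References

1. F. Legoll and T. Lelièvre, "Effective dynamics using conditional expectations," Nonlinearity **23**, 2131 (2010).
2. W. Zhang, C. Hartmann, and C. Schütte, "Effective dynamics along given reaction coordinates, and reaction rate theory," Faraday Discuss. **195**, 365 (2016).
3. L. Boninsegna, F. Nüske, and C. Clementi, "Sparse learning of stochastic dynamic equations," arXiv:1712.02432.
4. F. Nüske, P. Koltai, L. Boninsegna, and C. Clementi, "Spectral properties of effective dynamics from conditional expectations," arXiv:1901.01557.
5. A. Bittracher, P. Koltai, S. Klus, R. Banisch, M. Dellnitz, and C. Schütte, "Transition manifolds of complex metastable systems," arXiv:1704.08927.
6. W. Zhang and C. Schütte, "On finding optimal collective variables for complex systems by minimizing the deviation between effective and full dynamics," arXiv:2405.02001.
7. V. Nateghi, H. Wu, and F. Nüske, "Deep learning of kinetics-preserving reaction coordinates," arXiv:2612.42690.
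8. J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," J. ACM **61**, 37 (2014).
9. Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369.
10. T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan, and L. Trevisan, "Improved Cheeger's inequality," arXiv:1301.5584.
11. A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," Theory Comput. **2**, 225 (2006).
12. H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators* (Springer, 1987).
13. V. Maz'ya, *Sobolev Spaces*, 2nd ed. (Springer, 2011).
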